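# A Short Proof of Exact Recovery by Thresholding Orthogonal Multi Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the recovery theorem for TOMMP(s, a). Let x have K ≥ 1 nonzero entries, each of magnitude at least a > 0. If the sensing matrix Φ satisfies δ_{K+s} ≤ b with 0 < b < 1, and ‖x‖ < (1−b)a/(2b), then the algorithm recovers x from Φx in exactly ⌈K/s⌉ iterations. This contains the original theorem, which assumes δ_{K+s⌈K/s⌉} < b < 1/2. One inequality controls both the selection step and the thresholding step.

## 1 Introduction

Compressed sensing asks how to reconstruct a sparse vector x ∈ ℝ^N from the data

$$y=\Phi x, \tag{1.1}$$

where Φ is an m × N matrix with m < N. The two standard approaches are ℓ₁ minimization [2] and greedy pursuit. Many greedy methods, including CoSaMP [6] and hard thresholding pursuit [4], take the sparsity K as an input. Thresholding Orthogonal Multi Matching Pursuit (TOMMP), introduced in [1], takes instead a lower bound a on the magnitudes of the nonzero entries. It selects columns in batches of size s, solves a least squares problem, and discards the coefficients of magnitude below a/2.

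The main result of [1], its Theorem 3.1, states that TOMMP(s, a) recovers such a K-sparse signal when

$$\delta_{sL+K}<b<\tfrac12,\qquad \|x\|<\frac{1-b}{2b}\,a,\qquad L=\lceil K/s\rceil. \tag{1.2}$$

Here δ_n is the restricted isometry constant of Definition 3.1. The proof in [1], the only one we know of, uses four lemmas. Two are quoted isometry estimates. The third shows that a sufficiently enlarged batch meets the support. The fourth treats thresholding by a pseudoinverse computation in two cases. An induction then follows both the enlargement of the batch and the growth of the estimated support.

We replace the four lemmas by one, whose proof takes a few lines. It shows that a least squares coefficient plus the corresponding residual correlation lies within a/2 of the true entry. Outside the fitted set the coefficient is zero, which settles selection. Inside it the correlation is zero, which settles thresholding. In particular, the batch is never enlarged, so that part of the algorithm needs no analysis. The same argument lowers the isometry order to K + s and gives the exact number of iterations.

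The ingredients have clear precedents. Davenport and Wakin [3, Lemma 3.3 and Corollary 3.1] proved the correlation estimate, by way of an isometry property of the projected matrix, and used it for selection in orthogonal matching pursuit. The coefficient estimate occurs in the proof of [1, Lemma 3.4], and a similar one occurs in [6]. Jiao, Jin and Lu [5, Lemma 2.3] derive estimates of both kinds, one after the other. The sum of coefficients and correlations is the vector thresholded in [4] and [5], and our splitting of the error by the normal equations follows Foucart's analysis in [4]. Our contribution is to obtain both estimates in one stroke and to observe that they determine the whole run of TOMMP. The proof assumes none of these earlier results.

### 1.1 Notations

We write φ₁, …, φ_N for the columns of Φ and Φ\* for its transpose. The symbol ‖·‖ denotes the Euclidean norm or the associated operator norm. Throughout, T = supp(x) and K = |T| ≥ 1. For an index set S, the subvector and column submatrix indexed by S are x_S and Φ_S.

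The *fit on S* is a vector w ∈ ℝ^N minimizing ‖y − Φw‖ among vectors supported in S. It is unique when Φ_S is injective, as will be the case for every set in the proofs. Its *residual* is r = y − Φw. The support constraint and the normal equations read

$$w_i=0\quad(i\notin S),\qquad \langle r,\varphi_i\rangle=0\quad(i\in S). \tag{1.3}$$

## 2 Algorithm

We restate the algorithm of [1], calling its batch counter q.

**Algorithm: TOMMP(s, a)**

**Input:** Φ, y, a threshold a > 0, and an integer 1 ≤ s ≤ N.

**Initialization Stage:** Set $\Lambda_a^0=\emptyset$, $r^0=y$ and j = 1.

**Iteration Stage:**

- **Step 1.** Set q = 1.
- **Step 2.** Select qs indices with the largest values of $|\langle r^{j-1},\varphi_i\rangle|$, breaking ties arbitrarily. Adjoin them to $\Lambda_a^{j-1}$ to form $\Lambda^j$, and let $x^j$ be the fit on $\Lambda^j$.
- **Step 3.** Set $\Lambda_a^j=\{i\in\Lambda^j:|x_i^j|\ge a/2\}$.
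- **Step 4.** If $\Lambda_a^j\subseteq\Lambda_a^{j-1}$, reset $\Lambda_a^j=\Lambda_a^{j-1}$ and $r^j=r^{j-1}$, increase j and q by one, and return to Step 2. Otherwise let $r^j$ be the residual of the fit on $\Lambda_a^j$. Stop if $r^j=0$; if not, increase j by one and return to Step 1.

**Output:** The fit on the final set $\Lambda_a^j$.

The output is the coefficient vector; the formula printed in [1] carries a superfluous factor of the sensing matrix. The assumption x ≠ 0 is implicit in [1], since for y = 0 the stopping test is never reached.

## 3 Analysis of the Algorithm

### 3.1 Analysis and Proofs

**Definition 3.1** (Restricted Isometry Property [2]). The constant δ_n is the least δ ≥ 0 such that

$$(1-\delta)\|z\|^2\le\|\Phi z\|^2\le(1+\delta)\|z\|^2$$

for all z with at most n nonzero entries.

Clearly δ_n is nondecreasing in n. If |J| ≤ n, the definition places the eigenvalues of the symmetric matrix $I-\Phi_J^*\Phi_J$ in [−δ_n, δ_n], so

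$$\|I-\Phi_J^*\Phi_J\|\le\delta_n. \tag{3.1}$$

**Lemma 3.1.** *Suppose δ_n ≤ b < 1. Let w be the fit on a set S, with residual r. For every index i with |S ∪ T ∪ {i}| ≤ n,*

$$\bigl|x_i-w_i-\langle r,\varphi_i\rangle\bigr|\le\frac{b}{1-b}\,\|x\|. \tag{3.2}$$

*Proof.* Put J = S ∪ T ∪ {i}. Since x − w is supported in J and r = Φ(x − w),

$$e:=(x-w-\Phi^*r)_J=(I-\Phi_J^*\Phi_J)(x-w)_J.$$

By (1.3), the vector x − w agrees with e on S and with x off S. Hence (3.1) gives

$$\|e\|\le b\,\|x-w\|\le b\,(\|e\|+\|x\|),$$

and so |e_i| ≤ ‖e‖ ≤ b‖x‖/(1−b). ∎

**Theorem 3.1.** *Let x have K ≥ 1 nonzero entries, each of magnitude at least a > 0, and let y = Φx. Suppose that for some 0 < b < 1,*

$$\delta_{K+s}\le b\qquad\text{and}\qquad\|x\|<\frac{1-b}{2b}\,a.$$

*Then TOMMP(s, a) stops after exactly ⌈K/s⌉ iterations and outputs x. In particular, this holds under (1.2).*

*Proof.* We use Lemma 3.1 with n = K + s. By hypothesis, the right side of (3.2) is less than a/2.

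*Selection.* Let Γ ⊊ T, and let r be the residual of the fit on Γ. The lemma applies to S = Γ and every i. Together with (1.3), it gives |x_i − ⟨r, φ_i⟩| < a/2 for i ∉ Γ, while ⟨r, φ_i⟩ = 0 for i ∈ Γ. Since |x_i| ≥ a on T and x_i = 0 elsewhere,

$$|\langle r,\varphi_i\rangle|>a/2\iff i\in T\setminus\Gamma. \tag{3.3}$$

Now suppose iteration j begins with q = 1, with $\Lambda_a^{j-1}=\Gamma\subsetneq T$, and with $r^{j-1}$ the residual of the fit on Γ. This is the case for j = 1. By (3.3), the s selected indices include exactly min(s, K − |Γ|) elements of T∖Γ.

*Thresholding.* Since $|\Lambda^j\cup T|\le K+s$, the lemma applies to $S=\Lambda^j$ and every $i\in\Lambda^j$. This time the correlation in (3.2) vanishes, so $|x_i-x_i^j|<a/2$. Therefore

$$\Lambda_a^j=\Lambda^j\cap T.$$

Thus $\Lambda_a^j$ is a subset of T of size min(|Γ| + s, K) > |Γ|, and Step 4 computes the new residual. If $\Lambda_a^j\ne T$, then $r^j\ne0$ by (3.3) applied to $\Lambda_a^j$, and the next iteration begins in the situation assumed above. Hence $\Lambda_a^j=T$ first occurs at j = ⌈K/s⌉. The fit on T is x, because Φ_T is injective. The residual is then zero, and the algorithm stops and outputs x.

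Finally, (1.2) implies our hypotheses, because L ≥ 1 gives δ_{K+s} ≤ δ_{K+sL} < b. ∎

The lemma also shows how strong the hypothesis on ‖x‖ is. Taking Γ = ∅ in (3.3) gives T = {i : |⟨y, φ_i⟩| > a/2}. Under the assumptions of the theorem, and hence under (1.2), the support can already be read from the first vector of correlations.
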